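# The Lengths of Memory Words of Hidden Markov Chains

Claude

*Autonomous unpublished manuscript*

*Abstract*—A memory word of a stationary process is a finite stretch of the past after which nothing earlier affects the law of the next letter. We study how long such words can be for hidden Markov chains. If a process with $d$ hidden states is Markov of any finite order, then its longest minimal memory word has length at most $d(d-1)/2$. This bound is attained for every $d$, on an alphabet that grows with $d$. It is asymptotically sharp even for binary functions of a Markov chain. For a finite alphabet and rational parameters, the order, finite or infinite, can be computed in polynomial time. In contrast, the shortest memory word admits no computable bound. Already with three hidden states and strictly positive rational parameters, no algorithm can decide whether a memory word exists, or whether the process is finitarily Markovian. It is also undecidable whether a hidden Markov chain with rational parameters, now allowed to vanish, has continuous conditional probabilities.

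## I. INTRODUCTION

Let $\{X_n\}$ be a stationary process on a discrete alphabet. A word $w$ is a memory word if, once the past is known to end in $w$, its earlier part has no influence on the next letter. Morvai and Weiss [18] considered two extreme lengths of such words. The first is the order of the process, which for a Markov chain is the length of its longest minimal memory word. They showed that it can be estimated from a single sample of any ergodic process. The second is the length of the shortest memory word, and they showed that on a countable alphabet it cannot be estimated.

We ask about the same two lengths for hidden Markov chains. These processes have finite descriptions, but their memory cannot be read off from the description. How large can the two lengths be, and can they be found when all the parameters are known?

The question of when a function of a Markov chain is again Markov goes back to Burke and Rosenblatt [8]; see also Gurvits and Ledoux [11]. Holland [14] characterized the chains of a given order by a rank condition. Deciding whether the order is finite requires a bound on it in terms of the number $d$ of hidden states. Boyle and Petersen [7] give a very large one, and the best general bound known to us is $2^{d^2-1}$, due to Béal, Jugé, Mairesse and Perrin [2]. For the related combinatorial problem on local automata, a classical argument with pairs of states gives a quadratic bound, and Béal and Senellart [3] showed that quadratic growth occurs on two letters.

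In the next section we show that the exact answer is $d(d-1)/2$, and that it is $(\frac12-o(1))d^2$ for binary functions of a Markov chain. In Section III we show that the existence of a memory word is undecidable for three hidden states. The same construction shows that it cannot be tested from samples either. In Section IV we turn to continuity of the conditional probabilities, another weakening of the Markov property. Sufficient conditions for a function of a Markov chain to have this property were given by Harris [12], Chazottes and Ugalde [9], and Berghout and Verbitskiy [4], among others. We show that no algorithmically checkable condition is both necessary and sufficient. The two classical undecidability results that we use are stated in the Appendix.

## II. THE LONGEST MINIMAL MEMORY WORD OF A HIDDEN MARKOV CHAIN OF FINITE ORDER

Let $\{X_n\}$ be stationary with values in a finite or countable alphabet $\mathcal X$. Write $p(w)$ for the probability of a word $w$ and $|w|$ for its length, and put $p(a|w)=p(wa)/p(w)$. Words may be empty.

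*Definition 2.1:* A word $w$ with $p(w)>0$ is a *memory word* if $p(a|zw)=p(a|w)$ for every letter $a$ and every word $z$ with $p(zw)>0$. It is *minimal* if none of its proper suffixes is a memory word. The process is *finitarily Markovian* if almost every past ends in a memory word. Its *order* is the least $k$ such that all words of length $k$ and positive probability are memory words, and is infinite if there is no such $k$.

When the order is finite it equals the length of the longest minimal memory word.

*Definition 2.2:* A *hidden Markov chain with $d$ states* is given by nonnegative $d\times d$ matrices $M_a$, $a\in\mathcal X$, whose sum is an irreducible stochastic matrix. The entry $M_a(i,j)$ is the probability of emitting $a$ and moving to $j$ from state $i$. If $\pi$ is the stationary row vector and $M_w=M_{w_1}\cdots M_{w_n}$, then
$$p(w)=\pi M_w\mathbf 1 .$$

These processes are stationary and ergodic. A function $f$ of an irreducible $d$-state Markov chain with matrix $P$ is the special case $M_a(i,j)=P(i,j)1_{\{f(j)=a\}}$. Conversely, a hidden Markov chain with $d$ states and $m$ letters is a function of the chain of pairs (letter, state), which has at most $md$ states.

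We use the standard reduction of a linear representation, cf. Heller [13]. Let $R$ be the span of the row vectors $\pi M_z$, and let
$$R_0=\{x\in R: xM_y\mathbf 1=0\text{ for all words }y\},\qquad V=R/R_0 .$$
Then $\dim V\le d$, and $M_w$ induces a linear map $\bar M_w$ of $V$ whose rank is at most that of $M_w$. The vectors $\pi M_z$ span $V$, and the functionals $x\mapsto xM_y\mathbf 1$ span its dual. Therefore
$$\operatorname{rank}\bar M_w=\operatorname{rank}\big(p(zwy)\big)_{z,y}. \tag{1}$$
The second part of the following lemma is Holland's criterion [14].

*Lemma 2.1:* (i) If $p(w)>0$ and $\bar M_w$ has rank one, then every word of positive probability that contains $w$ is a memory word, and the process is finitarily Markovian.

(ii) The order is at most $k$ if and only if $\operatorname{rank}\bar M_w\le1$ for all $w$ of length $k$.

PROOF: When $p(w)>0$, (1) shows that $\bar M_w$ has rank one exactly when
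$$p(zwy)\,p(w)=p(zw)\,p(wy)\quad\text{for all words }z,y. \tag{2}$$
Taking $y$ to be a letter shows that $w$ is then a memory word. Extending a word on either side does not increase the rank, and by ergodicity almost every past contains $w$. This gives (i) and one direction of (ii).

If the order is at most $k$, the chain rule gives (2) for every $w$ of length $k$ with $p(w)>0$. If $p(w)=0$, the matrix in (1) is zero. ∎

*Theorem 2.1:* The order of a hidden Markov chain with $d$ states is either infinite or at most $d(d-1)/2$. If the alphabet is finite and the matrices are rational, the order can be computed in polynomial time.

PROOF: The linear substitute for pairs of states is the exterior square $\Lambda^2V$. Let $Q_w$ be the map of $\Lambda^2V$ given by
$$x\wedge y\mapsto x\bar M_w\wedge y\bar M_w .$$
Then $Q_{ww'}=Q_wQ_{w'}$, and $Q_w=0$ if and only if $\operatorname{rank}\bar M_w\le1$. Define
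$$U_0=\Lambda^2V,\qquad U_{k+1}=\sum_{a\in\mathcal X}U_kQ_a .$$
Thus $U_k$ is spanned by the images of the maps $Q_w$ with $|w|=k$. By Lemma 2.1 the order is the least $k$ with $U_k=0$.

Since $U_1\subset U_0$, induction gives $U_{k+1}\subset U_k$. If two consecutive spaces are equal, all later ones are equal to them. So if the sequence reaches zero, its dimension drops at every step until it does. This takes at most $\dim\Lambda^2V\le d(d-1)/2$ steps.

For the algorithm, first build bases of $R$ and of the span of the vectors $M_y\mathbf 1$. Start from $\pi$ and $\mathbf 1$, multiply by one letter at a time, and discard dependent vectors. This yields $V$ and the $\bar M_a$. Next obtain a basis of $U_{k+1}$ by selecting independent vectors among the $bQ_a$, where $b$ runs over the basis of $U_k$. Stop at $k=\dim\Lambda^2V$. Every vector used is a product of polynomially many factors of polynomial size, so Gaussian elimination takes polynomial time throughout. ∎

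One might expect the extreme case to require forbidden words. It does not.

*Theorem 2.2:* For every $d\ge2$ there is a hidden Markov chain with $d$ states, $(d+2)(d-1)/2$ letters and strictly positive matrices whose order is exactly $d(d-1)/2$.

PROOF: We describe the chain geometrically, in a way that will be used again in Section III. Let $\Delta$ be a simplex in the hyperplane $\{x_d=1\}$ of $\mathbb R^d$ whose $d$ vertices form a basis. Suppose that each of finitely many linear maps sends every vertex into the interior of the cone over $\Delta$, and that their sum preserves the coordinate $x_d$. In the basis of vertices, these maps are then the strictly positive matrices of a hidden Markov chain, and the functional $\mathbf 1$ is $x_d$.

Let $e_1,\dots,e_d$ be the standard basis, and take $\Delta$ with $e_d$ in its relative interior. Put
$$f_d=e_d,\qquad f_j=e_d+\eta e_j\quad(j<d).$$
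Here $\eta>0$ is so small that every $f_j$ is interior to $\Delta$ and $x_d+\eta x_i>0$ on $\Delta$ for all $i<d$. For $1\le i<j\le d$ define a plane $L_{ij}=\operatorname{span}(e_i,f_j)$ and a map $\psi_{ij}:\mathbb R^d\to\mathbb R^2$ by
$$\psi_{id}(x)=(x_d,\,x_i),\qquad \psi_{ij}(x)=(x_d+\eta x_i,\,x_j)\quad(j<d).$$
List the $N=d(d-1)/2$ pairs by increasing $i$, with $(i,d)$ first among those with a given $i$.

The map $\psi_{ij}$ is injective on $L_{ij}$. Indeed, it sends $e_i,f_j$ to $(0,1),(1,0)$ if $j=d$, and to $(\eta,0),(1,\eta)$ otherwise. It is not injective on any earlier plane $L_{kl}$. If $k<i$, it kills $e_k$. If $k=i$, then $j<d$ and $l\ne j$, and its second component vanishes on $L_{il}$.

Number the planes $L_1,\dots,L_N$ in this order, and write the corresponding maps as $\psi_n=(\alpha_n,\beta_n)$. We use three kinds of letters.

- For $2\le n\le N$, the letter $n$ acts by $x\mapsto\epsilon\alpha_n(x)f_l+\epsilon^2\beta_n(x)e_k$, where $L_{n-1}=L_{kl}$.
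- For each $i<d$ there is a letter acting by $x\mapsto\epsilon(x_d+\eta x_i)f_i$.
- A last letter acts by $x\mapsto\rho(x)f_d$, where the functional $\rho$ is chosen so that the sum of all the maps preserves $x_d$.

For small $\epsilon>0$ the positivity requirement holds. The images of the $d$ letters of rank one span $\mathbb R^d$. The functionals $x_d$ and $x_d+\eta x_i$ span the dual space. Hence $V=\mathbb R^d$.

A nonempty word of rank two contains only letters of the first kind. The letter $n$ has image $L_{n-1}$, and the letter $n'$ is injective on this plane only if $n'\le n-1$. Such a word is therefore strictly decreasing, and has length at most $N-1$. The word $N,N-1,\dots,2$ does have rank two (for $d=2$ it is the empty word). By Lemma 2.1 the order is $N$. ∎

The alphabet in this example grows with $d$. The next theorem shows that the constant $\frac12$ is correct even in the most restrictive classical setting.

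*Theorem 2.3:* The largest finite order of a binary function of an irreducible Markov chain with at most $d$ states is $(\frac12-o(1))d^2$ as $d\to\infty$.

PROOF: The upper bound is Theorem 2.1. For the lower bound we build a labelled graph in which two paths can carry the same labels while running through nearly all pairs of vertices. One path slowly gains on the other, and this eventually forces their labels to differ.

*The graph.* Fix an even $g\ge2$, and put $p_i=g+i$ for $1\le i\le g$. None of these numbers divides another.

Take a sequence $(c_n)$ in $\{1,\dots,g\}$ of period $g^2$ in which each ordered pair occurs as $(c_n,c_{n+1})$ exactly once per period. An Euler circuit of the complete directed graph with loops provides one. Index it so that $c_0=c_1=1$, and define $F$ by
$$F(c_n,c_{n+1})=c_{n+2}.$$

Assign distinct integers $\kappa(i,j,a)\ge2$ to the triples with $1\le i,j\le g$ and $0\le a<2g$. The *signal of type* $(i,j,a)$ is the binary word of length $W$ that has ones exactly in the positions
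$$a,\qquad a+p_j,\qquad a+\kappa(i,j,a)\,p_j .$$
Positions are counted from zero, and $W=W(g)$ is large enough to hold all the signals. The distances between the three ones determine $\kappa$, and hence the type.

Let $s$ be large. The graph has two kinds of parts.

- For each $i$ there is a *track* with $s$ layers. Layer $t$ has a vertex labelled $0$ and, if $p_i$ divides $t$, also a vertex labelled $1$. Every vertex of a layer leads to every vertex of the next.
- For each type $(i,j,a)$ there is a *gate*, a directed path of new vertices leading from the last layer of track $i$ to the first layer of track $F(i,j)$. Its labels are $W$ zeros, the signal of that type, and $W$ zeros. One more zero is appended if $(i,j)=(1,1)$.

The graph is strongly connected, because the two cycles of tracks $(c_{2n})$ and $(c_{2n+1})$ together contain every track and both contain track $1$. It has at most $(g+1)s+C_g$ vertices, where $C_g$ depends only on $g$. Give its edges any positive transition probabilities, and let $\{X_n\}$ be the labels of the stationary chain.

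A *window* of a path is a time interval in which it traverses a signal. Put $L=s+3W$. The next window starts $L$ steps after the start of a given one, or $L+1$ steps after it if the given type is $(1,1,a)$.

*Claim.* If two bi-infinite paths $A$ and $B$ have the same labels on a half-line $I$, then every window of $A$ contained in $I$ is a window of $B$ of the same type.

Suppose first that a window of $A$ contained in $I$ meets a window of $B$. It then lies within the time that $B$ spends in that gate, so the two windows contain the same three ones. They therefore have the same type and the same start. The following windows of the two paths then coincide in time. The preceding ones meet, since their starts differ by at most one. The Claim follows in this case by induction.

It remains to rule out that the windows of $A$ and $B$ in $I$ are pairwise disjoint. Suppose they are, and discard those near the endpoint of $I$. The windows of the two paths must alternate, since otherwise one path would have successive windows at least $L+2W$ apart. Number them consecutively. Let $\tau_n$ be the start of window $n$, and let $i_n$ be the track that precedes it on its own path.

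While one path emits the three ones of window $n$, the other path is outside its own windows, so it must be on a track. It stays on a single track, because gates are longer than windows, and this track is $i_{n+1}$. Ones on this track are at distances divisible by $p_{i_{n+1}}$. Hence window $n$ has type $(i_n,i_{n+1},a)$ for some $a$, and
$$i_{n+2}=F(i_n,i_{n+1}).$$
The pair $(1,1)$ therefore occurs once in every $g^2$ windows. Since $g^2$ is even, it always occurs on the same path. So $\tau_{n+g^2}-\tau_n$ equals $g^2L/2+1$ for one parity of $n$ and $g^2L/2$ for the other. This contradicts $0<\tau_{n+1}-\tau_n\le L+1$, and the Claim is proved.

*The order is finite.* By the Claim, a bi-infinite path is determined by its labels. By compactness there is an $r$ such that all paths with a given label word $w$ of length $2r+1$ have the same middle vertex. Then $M_w$ has rank at most one, and Lemma 2.1 applies.

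*The order is large.* Let $T=g^2(s-W-2)$ and define
$$\tau_0=0,\qquad \tau_1=L-2W,\qquad \tau_{n+2}=\tau_n+L+1_{\{g^2\mid n\}} .$$
If $q_r$ is the number of multiples of $g^2$ in $[0,2r)$, then
$$\tau_{2r+1}-\tau_{2r}=s+W-q_r,\qquad \tau_{2r+2}-\tau_{2r+1}=2W+q_{r+1}.$$
So $\tau_{n+1}-\tau_n>2W$ for $0\le n<T$.

Let $A$ have windows starting at the $\tau_n$ with $n\le T$ even, and $B$ at those with $n\le T$ odd. Window $n$ is to have type $(c_n,c_{n+1},a_n)$. For $0<n<T$, the other path spends all of window $n$ on track $c_{n+1}$. Choose $a_n<p_{c_{n+1}}$ so that the three ones fall on layers of that track divisible by $p_{c_{n+1}}$. Let the other path use the vertices labelled $1$ at these times, and the vertices labelled $0$ elsewhere on its tracks.

The two paths now carry the same word $w$ on the interval $[\tau_1,\tau_{T-1}+W)$, and $|w|\ge(T-2)L/2$. Extend both to bi-infinite paths.

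Suppose that the order is at most $|w|$. Form the sequence that follows the labels of $A$ up to the end of $w$ and the labels of $B$ afterwards. By (2) all its subwords have positive probability, so it is the label sequence of some path. By the Claim, this path has window $1$ in common with $B$ and window $2$ in common with $A$. That is impossible, because $\tau_2-\tau_1=2W+1<L$.

So the order exceeds $(T-2)L/2$. With $s=\lfloor(d-C_g)/(g+1)\rfloor$ this is
$$(1-o(1))\Big(\frac g{g+1}\Big)^2\frac{d^2}2 .$$
Since $g$ can be arbitrarily large, Theorem 2.3 follows. ∎

**Remark.** Bailey [1] proved that no rule can tell from samples of an arbitrary ergodic process whether its order is finite. For hidden Markov chains with at most $d$ states there is a simple rule. The estimator $\chi_n$ of [18] converges almost surely to the order, so one answers yes exactly when $\chi_n\le d(d-1)/2$.

## III. LIMITATIONS ON FINDING THE SHORTEST MEMORY WORD

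With three hidden states, a finite order is at most three. Nevertheless the shortest memory word of such a process admits no computable bound.

*Theorem 3.1:* Consider either of the following classes of hidden Markov chains with rational matrices:

(a) those with three states, strictly positive matrices and a fixed, sufficiently large, finite alphabet;

(b) those with two letters and a fixed, sufficiently large, bound on the number of states.

In neither class is there an algorithm that distinguishes the finitarily Markovian processes from those with no memory word at all. In neither class is the length of the shortest memory word, when one exists, bounded by a computable function of the matrices.

PROOF: We encode Post's correspondence problem. The arithmetic encoding of pairs of words by $3\times3$ matrices is due to Paterson [19]. Here the matrices must also be positive and define a process, and an unsolvable instance must leave no memory word of any kind.

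*The data.* Let $(u_i,v_i)$, $1\le i\le m$, be pairs of nonempty words in the digits $1,2$, with $u_i\ne v_i$ for some $i$. Let $[u]$ be the integer with decimal expansion $u$, and define
$$E_i(x,y)=\big(10^{|u_i|}x+[u_i],\ 10^{|v_i|}y+[v_i]\big).$$
Let $c=(c_1,c_2)$ be a point with $\sigma=c_1+c_2\ge3$. Call these data *solvable* if some composition of the maps $E_i$, possibly empty, takes $c$ to the diagonal $\{x=y\}$.

We construct a process with three states and strictly positive matrices that is finitarily Markovian if the data are solvable, and has no memory word otherwise.

*The process.* Let $\Delta$ be the triangle with vertices $(1,1)$, $(1,-2)$, $(-2,1)$. Its interior contains the square $(-\frac12,\frac12)^2$. We regard the vector $t(x,y,1)\in\mathbb R^3$ as a weight $t$ placed at the point $(x,y)$, and use the geometric description from the proof of Theorem 2.2. The letters are $0,1,\dots,m+1$. Their emission probabilities are the affine functions
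$$h_0=\frac1{10}\Big(1-\frac{x+y}\sigma\Big),\qquad h_i=\frac1{2m}\quad(1\le i\le m),\qquad h_{m+1}=\frac12-h_0 .$$
These sum to one. They are positive on $\Delta$, where $-1\le x+y\le2$.

For $1\le i\le m$, the letter $i$ sends a unit weight at $\zeta$ to the weight $h_i$ at $E_i^{-1}(\zeta)$. This is an invertible linear map. For $\zeta\in\Delta$, both coordinates of $E_i^{-1}(\zeta)$ lie between $-\frac15-\frac29$ and $\frac1{10}$, so this point is interior to $\Delta$.

The two remaining letters are singular. The function $h_0$ vanishes at $c$, and $h_{m+1}$ vanishes at $c'=(1,-1-4\sigma)$. Put
$$k_0=\tfrac14h_0+\epsilon(x-c_1),\qquad k_{m+1}=-\tfrac14h_{m+1}+\epsilon(x-1).$$
Choose a rational $\epsilon>0$ so small that, on $\Delta$,
$$0<k_0/h_0<\tfrac12,\qquad -\tfrac12<k_{m+1}/h_{m+1}<0 . \tag{3}$$
For $a\in\{0,m+1\}$, the letter $a$ sends a unit weight at $\zeta$ to the vector $(k_a(\zeta),k_a(\zeta),h_a(\zeta))$. Both maps have rank two, and their image is the plane $D$ over the diagonal. Their kernels are spanned by $(c,1)$ and $(c',1)$ respectively.

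All the matrices are strictly positive, and they are rational if $c$ is. We need three facts about them.

1. *For every probability vector $\nu$ on the states, the vectors $\nu M_z$ span $\mathbb R^3$.* By (3), $\nu M_0$ and $\nu M_{m+1}$ sit at distinct points of the diagonal, so they span $D$. If $u_i\ne v_i$, then $E_i$ does not preserve the diagonal, so $DM_i\ne D$.

2. *Some $M_w$ has rank one if and only if the data are solvable.* A word without singular letters has rank three. Any other word has rank two, unless it contains a subword $a\,i_1\cdots i_n\,b$ with $a,b$ singular and $1\le i_l\le m$, such that the kernel of $M_b$ lies in $DM_{i_1\cdots i_n}$. In that case its rank is one, since positive matrices have nonzero products. The condition says that $E_{i_1}\circ\cdots\circ E_{i_n}$ takes $c$ (if $b=0$) or $c'$ (if $b=m+1$) to the diagonal. This never happens for $c'$, because every $E_i$ preserves the region $\{x>0,\ y<-1\}$.

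3. *If $M_w$ has rank at least two, then $x+y$ is not constant on the points carrying the vectors $\nu M_{zw}$, as $z$ varies.* By the first fact these vectors span the image of $M_w$. If the rank is three, the points are not collinear. If it is two, they span the image of the diagonal under a composition of maps $E_i^{-1}$, which is a line of positive slope.

If the data are solvable, the process is finitarily Markovian by the second fact and Lemma 2.1. If they are not, the third fact applies to every $w$. Now $p(0|zw)$ is the value of $h_0$ at the point carrying $\pi M_{zw}$, and $h_0$ is strictly monotone in $x+y$. So $p(0|zw)$ depends on $z$, and no $w$ is a memory word.

*Class (a).* Take an instance of the problem in Lemma 5.1. We may assume $u_1\ne v_1$, since otherwise it is trivially solvable. Put $c=([u_1],[v_1])$, so that $\sigma\ge3$. The map $E_i$ appends $u_i$ and $v_i$ to the two decimal expansions. Hence the data are solvable exactly when the instance has a solution, and no algorithm distinguishes the two cases.

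*Class (b).* Replace the letter $q$ by the codeword $0^q1$ for $0\le q\le m$, and the letter $m+1$ by $0^{m+1}$. Write $\hat w$ for the encoding of a word $w$, and put $t_q=h_q+\cdots+h_{m+1}$.

The new states are the pairs $(j,q)$, where $j$ is a vertex of $\Delta$ and $0\le q\le m$. From $(j,q)$ the chain moves as follows.

- It emits $1$ and goes to $(j',0)$ with probability $M_q(j,j')/t_q(j)$.
- If $q<m$, it emits $0$ and goes to $(j,q+1)$ with probability $t_{q+1}(j)/t_q(j)$.
- If $q=m$, it emits $0$ and goes to $(j',0)$ with probability $M_{m+1}(j,j')/t_m(j)$.

This is a hidden Markov chain with $3(m+1)$ states in which all binary words have positive probability. After a $1$ the second coordinate of the state is zero, and from such states $\hat w$ acts as $M_w$. So if $M_w$ has rank one, the matrix of $1\hat w$ has rank one, and the binary process is finitarily Markovian.

Suppose that the data are not solvable. Every binary word has the form $\hat w0^q$ with $0\le q\le m$. Let $\nu$ be the law of $j$ given that the last bit is $1$. The probability of a $1$ after $1\hat z\hat w0^q$ is the value of $h_q/t_q$ at the point carrying $\nu M_{zw}$. For each $q$ this ratio is strictly monotone in $x+y$ on $\Delta$. By the third fact the probability depends on $z$, so $\hat w0^q$ is not a memory word.

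*No computable bound.* Whether a given $w$ with $p(w)>0$ is a memory word is decidable. The condition is that
$$\xi M_{wa}\mathbf 1=p(a|w)\,\xi M_w\mathbf 1$$
for every letter $a$ and every $\xi$ in a basis of $R$. A computable bound on the shortest memory word would therefore decide its existence by a finite search. ∎

**Remark.** Three states is the least possible number. With two states, the law of the next letter is an affine function on the segment of state distributions, so it is either constant or injective. In the first case the empty word is a memory word. The same is true if $\dim R=1$. Otherwise a memory word $w$ must have $\operatorname{rank}M_w=1$, so one of its letters has determinant zero and is itself a memory word. Thus the shortest memory word, if there is one, has length at most one.

Morvai and Weiss [17] showed that finitarily Markovian processes cannot be recognized from samples among all ergodic processes. The construction above shows that this already fails within a one-parameter family of three-state chains. The use of Baire category is as in Dembo and Peres [10].

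*Theorem 3.2:* Consider hidden Markov chains with three states, four letters and strictly positive real matrices. There are no functions $\phi_n$ with values in $\{0,1\}$ such that $\phi_n(X_1,\dots,X_n)$ tends in probability to $1$ for all the finitarily Markovian ones and to $0$ for all those without memory words.

PROOF: Use the pairs $(1,1)$ and $(2,1)$ and the point $c=(2,2+t)$. Let $t$ range over the Cantor set $C$ of numbers $\sum_{i\ge1}b_i10^{-i}$ with $b_i\in\{0,1\}$. The same $\epsilon$ works for all $t$, so the probability of every word is continuous in $t$.

The two maps $E_i$ replace $x-y$ by $10(x-y)$ and $10(x-y)+1$. The data are therefore solvable exactly when the expansion of $t$ terminates. These $t$ form a set that is dense in $C$ and has dense complement.

If the $\phi_n$ existed, the indicator of this set would be the pointwise limit of the continuous functions $t\mapsto P_t(\phi_n=1)$. By Baire's theorem it would have a point of continuity, and it has none. ∎

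## IV. LIMITATIONS ON RECOGNIZING FADING MEMORY

Instead of asking for exact memory words, one may ask that all long words be approximate ones.

*Definition 4.1:* For a process on a finite alphabet let
$$\operatorname{var}_k=\sup|p(a|zw)-p(a|z'w)|,$$
where the supremum is over letters $a$, words $w$ of length $k$, and words $z,z'$ with $p(zw)>0$ and $p(z'w)>0$. The process is a *uniform martingale* if $\operatorname{var}_k\to0$.

Equivalently, the law of the next letter has a version that is continuous on the set of possible pasts. These are the random Markov processes of Kalikow [16].

*Theorem 4.1:* No algorithm decides, from the rational matrices of a hidden Markov chain, whether it is a uniform martingale. This remains true if the numbers of states and letters are bounded by suitable absolute constants, all words have positive probability, and the process is finitarily Markovian.

PROOF: Take an instance $(P_a)_{a\in\Sigma},\iota,f,\lambda$ of the problem in Lemma 5.2, with states $1,\dots,n$. We may delete the states that cannot be reached from $\iota$. Following Blondel and Tsitsiklis [6], let $\Gamma=\Sigma\cup\{\#\}$ and put
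$$N_a=P_a\quad(a\in\Sigma),\qquad N_\#=\lambda^{-1}f\iota .$$

Add a state $0$, and for $a\in\Gamma$ let
$$M_a=\epsilon\begin{pmatrix}1&0\\ \mathbf 1&N_a\end{pmatrix}.$$
Let $r(i)$ be the $i$th row sum of $\sum_{a\in\Gamma}M_a$, and choose a rational $\epsilon>0$ so that all $r(i)<1$. Note that
$$r(i)\ge r(0)+\epsilon\qquad(i\ne0). \tag{4}$$

Add two letters $A$ and $B$, each emitted from state $i$ with probability $(1-r(i))/2$. After $A$ the new state is $0$, and after $B$ it has law $\iota$. The resulting chain is irreducible, and every state can emit every letter. Since $M_A$ and $M_B$ have rank one, the process is finitarily Markovian.

Write $\|\cdot\|$ for the sum of the entries of a nonnegative vector. For $w\in\Gamma^k$ and a nonnegative row vector $(\xi_0,\xi)$,
$$(\xi_0,\xi)M_w=\epsilon^k\Big(\xi_0+\sum_{t=0}^{k-1}\|\xi N_{w_1\cdots w_t}\|,\ \ \xi N_w\Big). \tag{5}$$

Suppose first that $\iota P_uf\le\lambda$ for all $u$. For $l\ge1$,
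$$N_{u_0\#u_1\#\cdots\#u_l}=\lambda^{-1}P_{u_0}f\,\Big(\prod_{i=1}^{l-1}\frac{\iota P_{u_i}f}{\lambda}\Big)\,\iota P_{u_l}.$$
So every product of the $N_a$ has row sums at most $1/\lambda$. Each term of the sum in (5) is therefore at least $\lambda\|\xi N_w\|$. Whatever precedes $w$, the conditional probability that the state after $w$ is not $0$ is at most $1/(\lambda k)$. Words containing $A$ or $B$ are memory words. Hence $\operatorname{var}_k\le1/(\lambda k)$, and the process is a uniform martingale.

Suppose next that $\theta=\iota P_uf/\lambda>1$ for some $u$, and let $w=(u\#)^k$. After $Aw$ the state is certainly $0$. After $Bw$ we apply (5) to $(0,\iota)$. Here $\iota N_w=\theta^k\iota$, and the sum in (5) equals
$$(|u|+1)\sum_{j<k}\theta^j\le\frac{|u|+1}{\theta-1}\,\theta^k .$$
So the conditional probability of a state other than $0$ is at least some $\delta>0$ that does not depend on $k$. By (4), the probabilities that the next letter lies in $\Gamma$ after $Aw$ and after $Bw$ differ by at least $\epsilon\delta$. The process is not a uniform martingale.

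An algorithm recognizing uniform martingales would thus solve the problem of Lemma 5.2. ∎

## V. APPENDIX

The first lemma is the undecidability of the modified Post correspondence problem. It is obtained by applying the reduction in [15, Section 8.5] to a universal Turing machine, and writing the symbols as blocks of equal length in the digits $1,2$.

*Lemma 5.1:* There is an $m$ for which the following problem is undecidable. Given $m$ pairs $(u_i,v_i)$ of nonempty words over $\{1,2\}$, are there $n\ge0$ and indices $i_1,\dots,i_n$ with
$$u_1u_{i_1}\cdots u_{i_n}=v_1v_{i_1}\cdots v_{i_n}\,?$$

The second is the undecidability of emptiness for probabilistic automata, cf. Paz [20]. The version with fixed sizes is due to Blondel and Canterini [5].

*Lemma 5.2:* There are a finite alphabet $\Sigma$ and an integer $n$ for which the following problem is undecidable. Given rational stochastic $n\times n$ matrices $P_a$, $a\in\Sigma$, a rational probability row vector $\iota$, a column vector $f\in\{0,1\}^n$ and a rational $\lambda\in(0,1)$, is there a word $u$ with $\iota P_uf>\lambda$?
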